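\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A Short Analysis of Markov Chain Mirror Descent On Data Federation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mirror descent can be run on a federation of data owners by letting the model
follow a random walk. Zhao (2023) studies such a method, \textsc{MarchOn}, and
states a regret bound and an $\Ocal(1/\sqrt T)$ rate for convex loss. That
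argument passes through a non-convex analysis with delayed iterates and a mixing
estimate. We show that the regret bound needs no property of the Markov chain:
it follows from one step of the method and one completed square. When the
constraint in the update is inactive, as the original proof tacitly supposes, we
obtain the original inequality with three of its terms deleted. For an arbitrary
run we obtain the same inequality after lowering the strong convexity constant,
and a counterexample shows that a correction is necessary. One exchange of sums
then gives the rates for convex, strongly convex and non-convex loss, the last
without its logarithmic factor.
\end{abstract}

\noindent\textbf{Keywords:} Mirror descent, Markov chain, Regret, Federated learning.

\section{Introduction}

Stochastic first-order methods are usually analyzed with independent samples. In
a network without a server it is more natural to pass the model from neighbour
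to neighbour. The samples then follow a Markov chain, and the stochastic
gradients are biased. Zhao \cite{zhao} proposes a mirror descent method of this
kind, \textsc{MarchOn}. The main result is a regret bound for convex loss
\cite[Theorem 2]{zhao}, together with the rate
$\Ocal(\frac1{\sqrt T}+\frac{\ln T}{T}+\frac1T)$ deduced from it. Companion
results treat strongly convex and non-convex loss.

The difficulty in the regret bound is that its leading term depends on the
variance of the gradients, and not on their size. To obtain this, Zhao first
bounds $\sum_t\eta_t\EE\|\nabla f(x_t)\|^2$ for non-convex loss. This takes a
delayed copy of each iterate, a drift estimate over the delay, a mixing bound
from the Jordan form of the transition matrix, and separate estimates of six
auxiliary terms.

In this paper we replace that analysis by two observations. First, the regret
bound already contains the variance between nodes, and this term pays for the
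whole bias. So no mixing argument is needed for the regret. Second, to pass from
regret to convergence, we write the loss at time $t$ as the sum of its past
increments. Each increment contributes a bias that is summable over the future,
so the total bias is controlled by the distance the model travels.

Both the regret bound and the conversion from regret to convergence are false in
the generality printed in \cite{zhao} (Section \ref{sec:examples}). We state
each correction where it is made, and none of them worsens a rate. Our theorems
are numbered like their counterparts in \cite{zhao}, and Theorem \ref{thm:convex}
is the main one. The only outside result we need is the convergence theorem for
finite Markov chains, which Theorem \ref{thm:convex} does not use.

\section{Related Work}

\subsection{Markov Chain Gradient Descent}

John Duchi et al.\ analyze ergodic mirror descent by comparing iterates a fixed
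delay apart, and obtain $\Ocal(\sqrt{\ln T/T})$ under geometric mixing
\cite{duchi}. Alekh Agarwal and John Duchi bound the excess risk of a stable
online method by its regret plus stability and mixing terms \cite{agarwal}. Our
Theorem \ref{thm:bridge} is a version of their principle without a delay. Delays
are also used by Tao Sun et al.\ \cite{sun}, Vladimir Solodkin et al.\
\cite{solodkin}, and Gersende Fort et al.\ \cite{fort}.

The other standard tool is the Poisson equation \cite{bmp}. Belhal Karimi et
al.\ apply it to non-convex loss \cite{karimi}, and Anik Kumar Paul and Shalabh
Bhatnagar to mirror descent \cite{paul}. The simplest earlier proof of an
$\Ocal(1/\sqrt T)$ rate for Markov chain mirror descent that we know is by Yunus
Alp Biyikoglu and R.\ Srikant \cite{biyikoglu}. They solve the Poisson equation
for the gradient, verify that the solution is bounded and Lipschitz, and split
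the bias into three sums that are estimated separately. Their result also covers
periodic and countable chains, which we do not treat. It bounds the optimality
gap and does not give Zhao's regret inequality. For finite aperiodic chains,
Lemma \ref{lem:chain} replaces those steps by one conditional expectation.
Table \ref{tab:compare} compares the arguments.

Our contribution is the short proof, and its ingredients have precedents. The
three-point identity and its summation are standard \cite{beck,zinkevich}.
Paying for squared gradients by the decrease of a smooth objective is the idea
behind the variance bounds of Guanghui Lan \cite{lan} and Ofer Dekel et al.\
\cite{dekel}. Ahmad Ajalloeian and Sebastian Stich absorb a gradient bias into
the descent inequality \cite{ajalloeian}. Expanding in past increments is
familiar from Emmanuel Rio's work on mixing sequences \cite{rio}, and the sum
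over the future in Lemma \ref{lem:chain} is a truncation of the series that
solves the Poisson equation.

\begin{table}[h]
\centering
\caption{Analyses for convex loss, specialized to a finite ergodic chain.}
\label{tab:compare}
\renewcommand\arraystretch{1.3}
\begin{tabular}{c|c|c}
\hline
Analysis & Treatment of the chain & Rate\\ \hline\hline
Duchi et al.\ \cite{duchi} & tuned delay & $\Ocal(\sqrt{\ln T/T})$\\ \hline
Zhao \cite{zhao} & delay, inside a non-convex analysis & $\Ocal(1/\sqrt T)$ stated\\ \hline
Fort et al.\ \cite{fort} & tuned delay & $\Ocal(1/\sqrt T)$\\ \hline
Biyikoglu, Srikant \cite{biyikoglu} & Poisson equation & $\Ocal(1/\sqrt T)$\\ \hline
\textbf{this paper} & none for regret, exchange of sums for rate & $\Ocal(1/\sqrt T)$\\ \hline
\end{tabular}
\end{table}

\subsection{Optimization in Federated Setting}

Bj\"orn Johansson et al.\ study a subgradient method whose iterate walks over a
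network, and analyze it through return times \cite{johansson}. Mathieu Even gives
upper and lower bounds for gradient methods with Markov sampling, motivated by
such walks \cite{even}. \textsc{MarchOn} belongs to this family. Its particular
feature is that the mirror step is confined to a small ball around the gradient
step.

\section{Markov Chain Mirror Descent On Data Federation}

\subsection{Problem Settings}

Each node $v\in\Vcal=\{1,\dots,n\}$ holds data $\mathcal D_v$ and a
differentiable loss $f_v(x)=\EE_{a\sim\mathcal D_v}f_v(x;a)$ on $\RR^d$, with
unbiased stochastic gradient $\nabla f_v(x;a)$. The objective is
$f=\frac1n\sum_v f_v$, and $x^*$ is a minimizer. Norms are Euclidean. The mirror
map $\Phi$ is $\mu_\Phi$-strongly convex:
\[
B_\Phi(x,y):=\Phi(x)-\Phi(y)-\ip{\nabla\Phi(y),x-y}\ge\tfrac{\mu_\Phi}{2}\|x-y\|^2 .
\]

\subsection{Algorithm}

Fix step sizes $\eta_1\ge\dots\ge\eta_T>0$. At time $t$ the model $x_t$ moves to
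a random node $i_t$. That node draws a fresh sample $a_t\sim\mathcal D_{i_t}$,
computes $g_t=\nabla f_{i_t}(x_t;a_t)$, and sets\footnote{In the definition of
$\Xcal_t$ in \cite{zhao}, the gradient at the centre is printed with argument
$x$. The proofs there use $x_t$, as we do.}
\[
x_{t+1}=\operatorname*{argmin}_{x\in\Xcal_t}\ \ip{g_t,x-x_t}+\frac{B_\Phi(x,x_t)}{\eta_t},
\qquad
\Xcal_t=\{x:\|x-(x_t-\eta_tg_t)\|\le\eta_t^2\|g_t\|^2\}.
\]
The output is $\bar x_T=\frac1T\sum_{t=1}^Tx_t$. We use the following notation.
\begin{itemize}
\item $p_t=\nabla f(x_t)$, $\Delta_t=x_{t+1}-x_t$ and $r_t=\eta_t\|g_t\|$. The
constraint says
\begin{equation}\label{eq:ball}
\|\Delta_t+\eta_tg_t\|\le r_t^2 .
\end{equation}
\item $\Fcal_t$ is the history up to and including the choice of $i_t$, before
$a_t$ is drawn. Thus $x_t$ is $\Fcal_t$-measurable and
$\EE[g_t\mid\Fcal_t]=\nabla f_{i_t}(x_t)$.
\item $\Rcal_T=\EE\sum_{t=1}^T\big(f_{i_t}(x_t)-f_{i_t}(x^*)\big)$ is the regret.
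\end{itemize}

\section{Theoretical Analysis}

\subsection{Assumptions}

We keep the five assumptions of \cite{zhao}. The last two cannot hold on all of
$\RR^d$, so $x$ and $y$ range over a set $K$ containing $x^*$ and all iterates.

\begin{Assumption}[Markov chain]\label{as:chain}
$\{i_t\}$ is an irreducible aperiodic Markov chain with transition matrix $P$
and uniform stationary distribution. Given $\Fcal_s$, the node $i_{s+k}$ has the
law $[P^k]_{i_s,\cdot}$.
\end{Assumption}

\begin{Assumption}[Smoothness]\label{as:smooth}
$f_v(x)\le f_v(y)+\ip{\nabla f_v(y),x-y}+\frac L2\|x-y\|^2$ for every node $v$.
\end{Assumption}

\begin{Assumption}[Bounded variance]\label{as:var}
There are constants $\sigma_v,\sigma_\Vcal$ such that, for all $t$,
$\EE\|g_t-\nabla f_{i_t}(x_t)\|^2\le\sigma_v^2$ and
$\EE\|\nabla f_{i_t}(x_t)-\nabla f(x_t)\|^2\le\sigma_\Vcal^2$.
\end{Assumption}

\begin{Assumption}[Bounded gradient]\label{as:grad}
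$\|\nabla f_v(x)\|\le G$ for every node $v$, and $\|\nabla\Phi(x)\|\le G$.
\end{Assumption}

\begin{Assumption}[Bounded domain]\label{as:dom}
$\|x-y\|\le R$ and $B_\Phi(x,y)\le R^2$.
\end{Assumption}

Assumption \ref{as:var} is stated along the trajectory, which is how it is used
in \cite{zhao}. Its second part always holds with $\sigma_\Vcal=2G$. Put
$\sigma^2=\sigma_v^2+\sigma_\Vcal^2$. Since $g_t-\nabla f_{i_t}(x_t)$ has mean
zero given $\Fcal_t$,
\begin{equation}\label{eq:moments}
\EE\|g_t-p_t\|^2\le\sigma^2,\qquad \EE\|g_t\|^2\le C_0:=\sigma^2+G^2 .
\end{equation}

Zhao's proof tests the optimality of $x_{t+1}$ against $x^*$ and $x_t$, which
need not lie in $\Xcal_t$. It thus treats the constraint as inactive, and
\cite[Lemma 3]{zhao} indeed writes the update without it. We cover this
situation and the general one together. Every result below holds in either of
the following cases.
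\begin{itemize}
\item \textbf{Inactive case.} $\nabla\Phi(x_{t+1})=\nabla\Phi(x_t)-\eta_tg_t$
for all $t$. Put $\mu=\mu_\Phi$ and $D=B_\Phi$.
\item \textbf{General case.} Nothing further is assumed. Put
$\mu=\min\{\mu_\Phi,\frac1{1+R}\}$ and $D(x,y)=\frac12\|x-y\|^2$.
\end{itemize}
In both cases $0\le D\le R^2$ on $K$. We use Zhao's constants, with $\mu$ for
$\mu_\Phi$:
\[
C_2=\frac{3C_0(L+1)}{2\mu^2}+3G^2C_0,\qquad C_5=\frac{3\sigma^2}{\mu}.
\]
The chain enters only through
\[
H=\sum_{k\ge0}\delta_k,\qquad \delta_k=\max_i\sum_j\Big|[P^k]_{ij}-\frac1n\Big| .
\]
Under Assumption \ref{as:chain}, the convergence theorem
\cite[Theorem 4.9]{levin} gives $\delta_k\le C\alpha^k$ for some $C>0$ and
$\alpha\in(0,1)$. Hence $H$ is finite.

\subsection{Convergence Rate}

We first relate convergence to regret.

\begin{Theorem}[Connection between convergence and regret]\label{thm:bridge}
Let every $f_v$ be convex. Under Assumptions \ref{as:chain}--\ref{as:dom},
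\[
\EE f(\bar x_T)-f(x^*)\le\frac{\Rcal_T}{T}
+\frac{HG}{T}\Big(R+\frac{\sqrt{C_0}}{\mu}\sum_{t=1}^{T}\eta_t\Big).
\]
\end{Theorem}

Theorem 1 of \cite{zhao} bounds the left side by a positive multiple of
$\Rcal_T/T$ alone. Section \ref{sec:ex2} shows that this is impossible.

\subsubsection{Regret Analysis for Convex Loss}

For an integer $0\le\hat\tau\le T$, define
\[
S_{\hat\tau}=C_5\sum_{t=1}^T\eta_t+\frac{3G^2}{\mu}\sum_{t=1}^{\hat\tau}\eta_t
+\frac{3\,\EE\big(f(x_{\hat\tau+1})-f(x_{T+1})\big)}{\mu}
+\frac{3C_2}{\mu}\sum_{t=\hat\tau+1}^T\eta_t^2 .
\]

\begin{Theorem}[Convex loss]\label{thm:convex}
Let every $f_v$ be convex. Under Assumptions \ref{as:smooth}--\ref{as:dom}, for
every $0\le\hat\tau\le T$,
\[
\Rcal_T\le S_{\hat\tau}+\frac{R^2}{\eta_T}.
\]
\end{Theorem}

\begin{Remark}\label{rem:compare}
Theorem 2 of \cite{zhao} also requires Assumption \ref{as:chain} and
$\hat\tau\ge\tau$, for a threshold $\tau$ depending on $P$. With the expectation
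on the values of $f$ understood, its right side is ours at $\mu=\mu_\Phi$ plus
\[
\frac{3}{\mu_\Phi}\sum_{t=\hat\tau+1}^T\Big(C_1\hat\tau\sum_{j=t-\hat\tau}^{t-1}\eta_j^2
+C_3\hat\tau\eta_t^2+C_4C_P\rho^{\hat\tau}\eta_t\Big).
\]
Here $C_1,C_3,C_4,C_P\ge0$ and $\rho\in[0,1)$ do not depend on $T$, $\hat\tau$
or the step sizes. So Theorem \ref{thm:convex} implies the printed inequality,
with the printed constants, in the inactive case and also whenever
$\mu_\Phi\le1/(1+R)$. Otherwise it gives that inequality with $1/(1+R)$ in place
of $\mu_\Phi$. Section \ref{sec:ex1} shows that $\mu_\Phi$ cannot always be kept.
\end{Remark}

\begin{Corollary}\label{cor:convex}
Let every $f_v$ be convex and $\eta_t=c/\sqrt t$ with $c>0$. Under Assumptions
\ref{as:chain}--\ref{as:dom},
\[
\Rcal_T\le\Big(2cC_5+\frac{R^2}{c}\Big)\sqrt T+\frac3\mu\big(c^2C_2(1+\ln T)+GR\big),
\]
and $\EE f(\bar x_T)-f(x^*)=\Ocal\big(\frac1{\sqrt T}+\frac{\ln T}{T}+\frac1T\big)$.
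\end{Corollary}

This is the rate stated in \cite{zhao}. It holds for every mirror map, whether
or not the constraint is active. (Corollary 1 of \cite{zhao} prints a step
proportional to $t^{-1/4}$. The discussion and experiments there use $t^{-1/2}$.)

\subsubsection{Regret Analysis for Strongly Convex Loss}

\begin{Theorem}[Strongly convex loss]\label{thm:strong}
Let every $f_v$ be $\mu_f$-strongly convex, and let
$D(x,y)\le\frac\beta2\|x-y\|^2$ on $K$. In the general case this holds with
$\beta=1$. Under Assumptions \ref{as:smooth}--\ref{as:dom}, for every
$0\le\hat\tau\le T$,
\[
\Rcal_T\le S_{\hat\tau}+\frac{R^2}{\eta_1}
+\frac{\beta R^2}{2}\sum_{t=2}^T\max\Big\{0,\ \frac1{\eta_t}-\frac1{\eta_{t-1}}-\frac{\mu_f}{\beta}\Big\}.
\]
\end{Theorem}

\begin{Corollary}\label{cor:strong}
If also Assumption \ref{as:chain} holds and $\eta_t=c/t$ with
$c\ge\beta/\mu_f$, then
$\EE f(\bar x_T)-f(x^*)=\Ocal\big(\frac{\ln T}{T}+\frac1T\big)$.
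\end{Corollary}

\begin{Remark}
The proof of \cite[Theorem 3]{zhao} uses the upper bound on $D$ tacitly, with
$\beta=\mu_\Phi$, and the statement omits the maximum with $0$. The maximum is
needed: with a constant step and large $T$, the printed bound tends to $-\infty$
as $R$ is enlarged. Our condition on $c$ makes the last sum vanish, whereas
\cite[Corollary 2]{zhao} takes $c\le\mu_\Phi/\mu_f$.
\end{Remark}

\subsubsection{Regret Analysis for Non-convex Loss}

Here, as in Zhao's proof, smoothness includes that each $\nabla f_v$ is
$L$-Lipschitz.

\begin{Theorem}[Non-convex loss]\label{thm:nonconvex}
Let every $\nabla f_v$ be $L$-Lipschitz and $\eta_t=\eta$. Under Assumptions
\ref{as:chain}--\ref{as:dom},
\[
\EE\sum_{t=1}^T\|\nabla f(x_t)\|^2\le HG^2+\frac{\EE\big(f(x_1)-f(x_{T+1})\big)}{\eta}
+\Big(C_2+\frac{2HLG\sqrt{C_0}}{\mu}\Big)\eta T .
\]
\end{Theorem}

\begin{Corollary}\label{cor:nonconvex}
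If $\eta=c/\sqrt T$ with $c>0$, then
$\frac1T\EE\sum_{t=1}^T\|\nabla f(x_t)\|^2=\Ocal(1/\sqrt T)$.
\end{Corollary}

Theorem \ref{thm:nonconvex} has no delay parameter, so it differs in form from
\cite[Theorem 4]{zhao}. With Zhao's step $\eta\propto1/(\sqrt T\ln T)$ it gives
Zhao's rate $\Ocal(\ln T/\sqrt T)$, and Corollary \ref{cor:nonconvex} removes
the logarithm.

\section{Counterexamples}\label{sec:examples}

These examples justify the corrections and are not used in the proofs. Both have
$d=1$, $K=[-1,1]$, $x^*=0$ and the loss $\frac12(x-a)^2$. There are two nodes,
and the walk stays at its current node with probability $0.9$.

\subsection{An Active Constraint}\label{sec:ex1}

Let $a$ be uniform on $\{-1,1\}$ at both nodes, so that $f_v(x)=\frac12(x^2+1)$,
$\sigma_v=1$ and $\sigma_\Vcal=0$. Take $\Phi(x)=50x^2$, so $\mu_\Phi=100$, and
a constant step $\eta\le\frac14$. If $x_t\in K$, then $g_t=x_t-a_t$ and
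$r_t\le\frac12$. The feasible step nearest to the unconstrained step
$-\eta g_t/100$ is
\[
\Delta_t=-(1-r_t)\eta g_t=-\eta g_t+\eta^2g_t|g_t| .
\]
So $x_{t+1}$ lies between $x_t$ and $a_t$, and the iterates stay in $K$. All
assumptions hold with $L=1$, $G=100$ and $R^2=200$.

Given $\Fcal_t$, the means of $g_t$, $g_t|g_t|$ and $g_t^2$ are $x_t$, $2x_t$
and $1+x_t^2$. Hence $\EE x_{t+1}^2\ge(1-2\eta)\EE x_t^2+\eta^2/4$, and summing
gives
\[
\Rcal_T=\frac12\sum_{t=1}^T\EE x_t^2\ge\frac{\eta T}{16}-\frac1{4\eta}.
\]
As $T\to\infty$, the printed bound of Remark \ref{rem:compare}, divided by
$\eta T$, tends to
\[
\tfrac{3}{100}\big(1+(C_1\hat\tau^2+C_2+C_3\hat\tau)\eta+C_4C_P\rho^{\hat\tau}\big).
\]
Choosing $\hat\tau$ large and then $\eta$ small makes this less than
$\frac1{16}$. So \cite[Theorem 2]{zhao} fails as printed.

\subsection{Negative Regret}\label{sec:ex2}

Label the nodes $\pm1$, and let node $v$ hold the single point $a=v$. Take
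$\Phi(x)=x^2/2$ and $\eta_t=1$. The constraint is inactive and $x_{t+1}=i_t$. For
$t\ge2$,
\[
\EE\big(f_{i_t}(x_t)-f_{i_t}(0)\big)=\tfrac12-\EE[i_{t-1}i_t]=-0.3 .
\]
So $\Rcal_T<0$ for large $T$, while $f(\bar x_T)-f(x^*)\ge0$. This contradicts
\cite[Theorem 1]{zhao}. That low regret alone does not imply convergence for
dependent data was observed in \cite[Example 1]{agarwal}.

\section{Conclusion}

The regret bound for \textsc{MarchOn} follows from a one-step estimate, with no
use of mixing. The chain matters only when sampled losses are compared with
their average, and an exchange of sums makes that comparison for all three
classes of loss. Two limitations remain. As in \cite{zhao}, the iterates are
assumed to be bounded. We also do not claim that $1/(1+R)$ is the best
replacement for $\mu_\Phi$ when the constraint is active.

\appendix
\section{Appendix}

The proofs use two lemmas, which are proved in Section \ref{sec:lemmas}.

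\subsection{Proof of Theorem \ref{thm:bridge}}

\begin{proof}
Let $h_j(x)=f_j(x)-f_j(x^*)$. By convexity and Assumption \ref{as:grad}, $h_j$
is $G$-Lipschitz on $K$, so $|h_j|\le GR$ there. Lemma \ref{lem:chain} gives
\[
\EE\sum_{t=1}^T\big(f(x_t)-f(x^*)\big)\le\Rcal_T
+HG\Big(R+\frac{\sqrt{C_0}}{\mu}\sum_{t=1}^T\eta_t\Big).
\]
Divide by $T$ and apply Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:convex}}

\begin{proof}
Let $D_t=\EE D(x^*,x_t)\in[0,R^2]$. By convexity,
$\EE\big(f_{i_t}(x_t)-f_{i_t}(x^*)\big)\le\EE\ip{g_t,x_t-x^*}$. So
Lemma \ref{lem:step}(b) gives
\begin{equation}\label{eq:regret}
\Rcal_T\le\sum_{t=1}^T\frac{D_t-D_{t+1}}{\eta_t}+\frac1\mu\sum_{t=1}^T\eta_t\EE\|g_t\|^2 .
\end{equation}
Since the steps do not increase, the first sum is at most
\begin{equation}\label{eq:abel}
\frac{D_1}{\eta_1}+\sum_{t=2}^T\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)D_t\le\frac{R^2}{\eta_T}.
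\end{equation}
For the second sum we complete a square:
\[
3\|g_t-p_t\|^2+3\ip{p_t,g_t}=3\big\|p_t-\tfrac12g_t\big\|^2+\tfrac94\|g_t\|^2\ge\|g_t\|^2 .
\]
By \eqref{eq:moments} and Lemma \ref{lem:step}(c), it follows that
\[
\eta_t\EE\|g_t\|^2\le3\sigma^2\eta_t+3\,\EE\big(f(x_t)-f(x_{t+1})\big)+3C_2\eta_t^2 .
\]
Use this for $t>\hat\tau$. For $t\le\hat\tau$ use
$\EE\|g_t\|^2\le3\sigma^2+3G^2$, from \eqref{eq:moments}. The values of $f$
telescope, and we obtain
\begin{equation}\label{eq:S}
\frac1\mu\sum_{t=1}^T\eta_t\EE\|g_t\|^2\le S_{\hat\tau}.
\end{equation}
Insert \eqref{eq:abel} and \eqref{eq:S} into \eqref{eq:regret}.
\end{proof}

For Corollary \ref{cor:convex}, take $\hat\tau=0$ and use
$f(x_1)-f(x_{T+1})\le GR$, $\sum_t\eta_t\le2c\sqrt T$ and
$\sum_t\eta_t^2\le c^2(1+\ln T)$. Then apply Theorem \ref{thm:bridge}.

\subsection{Proof of Theorem \ref{thm:strong}}

\begin{proof}
Strong convexity lets us subtract
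$\frac{\mu_f}{2}\EE\|x_t-x^*\|^2\ge\frac{\mu_f}{\beta}D_t$ from the $t$-th term
on the right of \eqref{eq:regret}. For $t\ge2$, the coefficient of $D_t$ on the
left of \eqref{eq:abel} becomes
$\frac1{\eta_t}-\frac1{\eta_{t-1}}-\frac{\mu_f}{\beta}$. Now use
$0\le D_t\le\beta R^2/2$, $D_1\le R^2$ and \eqref{eq:S}.
\end{proof}

In Corollary \ref{cor:strong} every maximum is $0$,
$\sum_t\eta_t\le c(1+\ln T)$ and $\sum_t\eta_t^2\le2c^2$. Taking $\hat\tau=0$
gives $\Rcal_T=\Ocal(1+\ln T)$, and Theorem \ref{thm:bridge} applies.

\subsection{Proof of Theorem \ref{thm:nonconvex}}

\begin{proof}
Let $h_j=\ip{\nabla f,\nabla f_j}$. On $K$ these functions are bounded by $G^2$
and are $2LG$-Lipschitz, and their average is $\|\nabla f\|^2$. By
Lemma \ref{lem:step}(c),
\[
\EE\sum_{t=1}^Th_{i_t}(x_t)=\sum_{t=1}^T\EE\ip{p_t,g_t}
\le\frac{\EE\big(f(x_1)-f(x_{T+1})\big)}{\eta}+C_2\eta T .
\]
Apply Lemma \ref{lem:chain}.
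\end{proof}

Corollary \ref{cor:nonconvex} follows because
$f(x_1)-f(x_{T+1})\le GR+LR^2/2$.

\subsection{Useful lemmas}\label{sec:lemmas}

\begin{Lemma}[One step]\label{lem:step}
Under Assumptions \ref{as:smooth}--\ref{as:dom}, for every $t$ and $u\in K$:
\begin{itemize}
\item[(a)] $\|\Delta_t\|\le r_t/\mu$;
\item[(b)] $\eta_t\ip{g_t,x_t-u}\le D(u,x_t)-D(u,x_{t+1})+r_t^2/\mu$;
\item[(c)] $\eta_t\EE\ip{p_t,g_t}\le\EE\big(f(x_t)-f(x_{t+1})\big)+C_2\eta_t^2$.
\end{itemize}
\end{Lemma}

\begin{proof}
In the inactive case $\eta_tg_t=\nabla\Phi(x_t)-\nabla\Phi(x_{t+1})$, and
expanding the divergences gives the three-point identity
\[
\eta_t\ip{g_t,x_{t+1}-u}=D(u,x_t)-D(u,x_{t+1})-D(x_{t+1},x_t).
\]
With $u=x_t$ we get $\mu\|\Delta_t\|^2\le-\eta_t\ip{g_t,\Delta_t}\le r_t\|\Delta_t\|$,
which gives (a). Adding $-\eta_t\ip{g_t,\Delta_t}\le r_t^2/\mu$ to the identity
gives (b).

In the general case put $y=x_t-\eta_tg_t$. By \eqref{eq:ball} and
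$\|x_{t+1}-u\|\le R$,
\begin{align*}
\|x_{t+1}-u\|^2&\le\|y-u\|^2+2\ip{x_{t+1}-u,x_{t+1}-y}\\
&\le\|x_t-u\|^2-2\eta_t\ip{g_t,x_t-u}+(1+2R)r_t^2 .
\end{align*}
Taking $u=x_t$ gives (a), since $1+2R\le1/\mu^2$. Rearranging gives (b), since
$1+2R\le2/\mu$.

In both cases, smoothness, \eqref{eq:ball} and (a) give
\[
f(x_{t+1})-f(x_t)\le\ip{p_t,\Delta_t}+\frac L2\|\Delta_t\|^2
\le-\eta_t\ip{p_t,g_t}+\Big(G+\frac{L}{2\mu^2}\Big)r_t^2 .
\]
It remains only to match Zhao's constant $C_2$. If $r_t>0$, then
$1\le1/\mu+2G$. In the general case this holds because $\mu\le1$. In the
inactive case $r_t\le2G$ by Assumption \ref{as:grad}, so \eqref{eq:ball} gives
$r_t\le\|\Delta_t\|+r_t^2\le r_t(1/\mu+2G)$. Therefore
\[
Gr_t^2\le\Big(\frac G\mu+2G^2\Big)r_t^2\le\Big(\frac1{4\mu^2}+3G^2\Big)r_t^2 .
\]
Taking expectations with $\EE r_t^2\le C_0\eta_t^2$ proves (c).
\end{proof}

\begin{Lemma}[Exchange of sums]\label{lem:chain}
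Let $h_1,\dots,h_n:K\to[-M,M]$ be $\Lambda$-Lipschitz, and let
$h=\frac1n\sum_jh_j$. Under Assumptions \ref{as:chain}--\ref{as:dom},
\[
\EE\sum_{t=1}^T\big(h(x_t)-h_{i_t}(x_t)\big)
\le H\Big(M+\frac{\Lambda\sqrt{C_0}}{\mu}\sum_{t=1}^T\eta_t\Big).
\]
\end{Lemma}

\begin{proof}
Write $h_j(x_t)=\sum_{s=1}^tw_s(j)$, where $w_1(j)=h_j(x_1)$ and
$w_s(j)=h_j(x_s)-h_j(x_{s-1})$ for $s\ge2$. The vector $w_s$ is
$\Fcal_s$-measurable. Conditioning each term $w_s(i_t)$ on $\Fcal_s$, the left
side equals
\[
\sum_{s=1}^T\sum_{t=s}^T\EE\sum_{j=1}^n\Big(\frac1n-[P^{t-s}]_{i_s,j}\Big)w_s(j)
\le H\sum_{s=1}^T\EE\max_j|w_s(j)| .
\]
The term $s=1$ of the last sum is at most $M$. For $s\ge2$, the term is at most
$\Lambda\EE\|\Delta_{s-1}\|\le\Lambda\sqrt{C_0}\,\eta_{s-1}/\mu$, by
Lemma \ref{lem:step}(a) and \eqref{eq:moments}.
\end{proof}

\end{document}
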